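\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\mathrm{He}}

\title{Sharp Limits on the Density Power Divergence Tuning Parameter\\ in Sparse Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized splines with the Gaussian density power divergence (DPD) loss provide robust variable selection in additive models. Chatla and Mandal (2025) state that they attain the optimal rate, up to logarithms, for every tuning parameter $\nu>0$ and every sub-Weibull error law. We study how far this is true for errors independent of the covariates and a fixed set of nonzero components.

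Suppose that the scale in the loss is held at the error standard deviation and that each component has $m=o(n^{1/3})$ basis functions. Under the least favourable error law, the stochastic part of the squared error then has exact order $(m/n)^{1/(2k-1)}$, where $\nu_k\le\nu<\nu_{k+1}$. The thresholds $\nu_1=0$, $\nu_2=1$, $\nu_3=2.074\ldots$ are given by Gauss--Hermite quadrature, and $\nu_k\sim4k/3$. The upper bound concerns a suitable local minimizer and needs only a finite variance. The lower bound concerns every local minimizer that selects the true model, and uses bounded symmetric errors and one active component. Thus the optimal rate holds for all error laws exactly when $\nu<1$.

When the scale is estimated jointly, the threshold moves to $\nu^*\approx3.169$. Below it, the optimal rate is attained near every strict local minimizer of the population loss. Above it, this statement is false. For $\nu\ge5$ we give a normal mixture under which no local minimizer with the true support attains the optimal rate.
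\end{abstract}

\section{Introduction}

In an additive model, a regression function of many covariates can be estimated at the rate of a univariate one \cite{stone}. We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$ and
\begin{equation}\label{model}
Y=\mu+\sum_{j=1}^p g_j(X_j)+\epsilon,\qquad \E g_j(X_j)=0 .
\end{equation}
Only $q$ of the functions $g_j$ are nonzero, and these have smoothness $d$. For sub-Gaussian errors, penalized least squares selects and estimates them even when $p$ is much larger than $n$ \cite{hhw,rwy}.

To protect against outliers, Chatla and Mandal \cite{cm} replace least squares by the density power divergence (DPD) of \cite{bhhj}, with a normal working model and a tuning parameter $\nu>0$. The true errors are only required to be centred and sub-Weibull. With $m\asymp n^{1/(2d+1)}$ B-splines per covariate, their Theorems 1 and 2 give the squared error $n^{-2d/(2d+1)}$, up to powers of $\log(pm)$. Neither $\nu$ nor the shape of the error law is restricted.

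Some restriction is necessary. Let $\epsilon=\pm1$ with equal probabilities, hold the scale at its true value $1$, and take $\nu=1$, which gives the $L_2$ criterion of \cite{scott}. Up to an increasing affine map, the expected loss of a fit that is off by $t$ is
\[
-e^{-t^2/2}\cosh t=-1+t^4/12+O(t^6).
\]
The minimum is unique and correctly located, but it has no curvature. The proofs in \cite{cm} obtain curvature from the assertion that the Hessian weights are nonnegative. These weights are negative at every residual $r$ with $\nu r^2>\sigma^2$. This raises the question of how flat the expected loss can be for a given $\nu$, and of what rate can then be guaranteed.

Existing theory for DPD and other redescending losses obtains curvature from an assumption on the error law \cite{bhhj,gb,gm,loh,mbm}. Recent work on the choice of the divergence concerns breakdown points and efficiency \cite{jana,roy}. The closest precedents for our question are \cite{fd,mizera}. They show that redescending location estimators can be inconsistent under symmetric multimodal errors, and they study the tuning constants that prevent this. It is also well known that a degenerate Hessian slows a parametric M-estimator; see, for example, \cite{eh}. We know of no earlier result giving the worst-case rate as a function of $\nu$, even in the location model.

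We make three contributions.
\begin{itemize}
\item We find the smallest variance of a distribution whose convolution with the standard normal density has a global maximum that is flat to order $2k$. The minimum $\nu_k$ is attained only by a reweighted $k$-point Gauss--Hermite rule. No symmetry is assumed.
\item With the scale held at the error standard deviation, we deduce the worst-case rate for every $\nu$. Its exponent is a step function that drops at each $\nu_k$. For $\nu\ge1$ this contradicts the rates in \cite{cm}. For $\nu<1$ it improves them, since a finite variance suffices and the logarithmic factors disappear.
\item With the scale estimated jointly, we show that a strict local minimum of the expected loss has curvature in the location when $\nu<\nu^*\approx3.169$, and need not have it when $\nu>\nu^*$. For large $\nu$, normal mixture errors force arbitrarily small exponents.
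\end{itemize}

Section \ref{sec:back} recalls the DPD and Gauss--Hermite quadrature, and Section \ref{sec:meth} defines the estimator. Section \ref{sec:asy} states the assumptions and results, and Section \ref{sec:num} tabulates the thresholds. All proofs are in the Supplementary Material.

\section{Background}\label{sec:back}

\subsection{Density Power Divergence}

Put $w(z)=e^{-z^2/2}$, $s=\sigma/\sqrt\nu$ and $c_\nu=\nu(1+\nu)^{-3/2}<1$. With the working model $N(0,\sigma^2)$, the DPD loss of a residual $r$ is
\[
\frac{1}{(2\pi\sigma^2)^{\nu/2}}\Big\{\frac1{\sqrt{1+\nu}}-\frac{1+\nu}{\nu}e^{-\nu r^2/(2\sigma^2)}\Big\}=-C_\nu\,\ell(r,s),
\qquad \ell(r,s)=s^{-\nu}\{w(r/s)-c_\nu\},
\]
where $C_\nu>0$ depends only on $\nu$. Minimizing the loss therefore means maximizing $\ell$. The population versions are
\[
K(t,s)=\E\,w\{(\epsilon-t)/s\},\qquad F(t,s)=\E\,\ell(\epsilon-t,s)=s^{-\nu}\{K(t,s)-c_\nu\}.
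\]
Both are real analytic on $\mathbb R\times(0,\infty)$ for every error law. Subscripts $r,t,s$ denote partial derivatives, and $N$ denotes a standard normal variable independent of everything else.

\subsection{Gauss--Hermite Quadrature}

Let $\He_k$ be the monic Hermite polynomial of degree $k$ for the law of $N$. Denote its zeros by $x_1<\dots<x_k$, and write $a_k=x_k$. There is a unique law on these zeros that shares its first $2k-1$ moments with $N$. It is symmetric, and $a_k$ increases with $a_k^2\sim4k$ \cite{szego}. Let $Z_k$ have this law, and define
\begin{equation}\label{nuk}
G_k=\E\,e^{Z_k^2/2},\qquad
P(\xi_k=x_i)=\frac{e^{x_i^2/2}P(Z_k=x_i)}{G_k},\qquad
\nu_k=\Var(\xi_k).
\end{equation}
Thus $\xi_1=0$, and $\xi_2$ is a random sign. Gaussian quadrature is an established tool for normal mixtures; see \cite{wy}.

\section{Methodology}\label{sec:meth}

\subsection{Spline Basis and Penalized Loss}

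We study the estimator of \cite{cm}. A fit has the form $f(x)=\beta_0+\sum_jf_j(x_j)$. Each $f_j$ is a spline of fixed order at least $d$ on $m=m_n$ equal knot intervals, centred so that $\En f_j(X_j)=0$. Here $\En$ is the sample average. The criterion is
\begin{equation}\label{crit}
L(f,s)=-C_\nu\,\En\,\ell\{Y-f(X),s\}+\sum_{j=1}^pP_\lambda(\|f_j\|),
\end{equation}
where $\|\cdot\|$ is the $L_2[0,1]$ norm. We write $\widehat\mu$, $\widehat g_j$ and $\widehat s$ for the parts of a local minimizer. The oracle estimator of \cite{cm} corresponds to $p=q$ and $\lambda=0$.

The algorithm in \cite{cm} estimates $\sigma$, whereas the proofs there hold it fixed. We treat both versions. With a \emph{fixed scale}, $s$ is a given constant. With an \emph{estimated scale}, \eqref{crit} is minimized over $s>0$ as well.

\subsection{Targets and Their Flatness}

A \emph{target} is a strict local maximizer $(t_0,s_0)$ of $F$, taken over $t$ alone when the scale is fixed. The shift $t_0$ affects only the intercept. Since $K(\cdot,s_0)$ is analytic and not constant, its first nonzero derivative at $t_0$ has a finite even order $2k$. We call $k$ the \emph{index} of the target. Ordinary curvature means $k=1$.

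With an estimated scale and $k\ge2$, the quantity
\[
\kappa=-s_0^4\,K_{tttt}(t_0,s_0)/K(t_0,s_0)
\]
lies in $[0,(\nu-1)/2]$, and $\nu>1$ (Lemma \ref{lem:local}). We call a target \emph{regular} unless the scale is estimated, $k=2$ and $\kappa=(\nu-1)/2$.

\section{Asymptotic results}\label{sec:asy}

The following assumptions are in force throughout.

\begin{assumption}\label{a1}
The number $q\ge1$ and the nonzero components $g_1,\dots,g_q$ are fixed. Each has H\"older smoothness $d>2$.
\end{assumption}
\begin{assumption}\label{a2}
The density of $X$ on $[0,1]^p$ lies between two positive constants that do not depend on $n$.
\end{assumption}
\begin{assumption}\label{a3}
The error is independent of $X$. Its law does not depend on $n$ and is not a point mass.
\end{assumption}
\begin{assumption}\label{a4}
The penalty is SCAD \cite{fl} or MCP \cite{zhang}, with a fixed shape parameter and $\lambda\to0$. The parameter $\nu$ is fixed, and $m\to\infty$.
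\end{assumption}

Assumptions \ref{a1} and \ref{a2} follow \cite{cm}. Assumption \ref{a3} has no tail condition. All our examples have symmetric sub-Gaussian errors, so they meet the error assumption of \cite{cm}. Constants may depend on the error law. For an integer $k\ge1$, put
\[
r_n=(m/n)^{1/(4k-2)} .
\]
The first two theorems show that the index determines the rate.

\begin{theorem}\label{thm:up}
Let $(t_0,s_0)$ be a regular target of index $k$. Suppose that
\begin{equation}\label{condU}
m^3/n\to0,\qquad r_n^2+m^{-2d}+m\log(pn)/n=o(\lambda^2).
\end{equation}
With probability tending to one, $L$ has a local minimizer whose nonzero components are exactly $\widehat g_1,\dots,\widehat g_q$. It satisfies $(\widehat\mu,\widehat s)\to(\mu+t_0,s_0)$ in probability and
\begin{equation}\label{up}
\sum_{j=1}^q\|\widehat g_j-g_j\|^2=O_p\big\{(m/n)^{1/(2k-1)}+m^{-2d}\big\}.
\end{equation}
\end{theorem}

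\begin{theorem}\label{thm:low}
Let $(t_0,s_0)$ be a regular target of index $k$. Suppose that
\begin{equation}\label{condL}
q=1,\qquad m\log m/n\to0,\qquad \inf_{v\ \mathrm{spline}}\|g_1-v\|_\infty=o(r_n).
\end{equation}
There is $c>0$ such that the following holds for every sequence $\delta_n\to0$. With probability tending to one, every local minimizer of $L$ with $\widehat g_2=\dots=\widehat g_p=0$ and $|\widehat\mu-\mu-t_0|+|\widehat s-s_0|\le\delta_n$ satisfies
\begin{equation}\label{low}
\|\widehat g_1-g_1\|^2\ge c\,(m/n)^{1/(2k-1)} .
\end{equation}
\end{theorem}

The last condition in \eqref{condL} holds for a linear $g_1$. It holds for every $g_1$ when $k\ge2$ and $m\asymp n^{1/(2d+1)}$. It remains to determine which indices can occur for a given $\nu$.

\subsection{Fixed Scale}

Here the answer comes from an extremal property of the laws in \eqref{nuk}.

\begin{proposition}\label{prop:ext}
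Suppose that $t\mapsto\E\,w(\epsilon-t)$ has a global maximum of index at least $k$. Then $\Var(\epsilon)\ge\nu_k$, with equality if and only if $\epsilon$ is distributed as a translate of $\xi_k$. For $\epsilon=\xi_k$, the only critical point is $t=0$, and its index is $k$. Moreover, $0=\nu_1<\nu_2<\cdots$ and $\nu_k\sim4k/3$.
\end{proposition}

\begin{theorem}\label{thm:fixed}
Fix the scale at $s=\sigma/\sqrt\nu$, and define $k$ by $\nu_k\le\nu<\nu_{k+1}$.
\begin{enumerate}
\item[(a)] Let the error have any law with variance $\sigma^2$, and assume \eqref{condU}. With probability tending to one, $L$ has a local minimizer that selects the true model, and this minimizer satisfies \eqref{up}.
\item[(b)] There are a symmetric, finitely supported error law with variance $\sigma^2$ and a constant $c>0$ with the following property. Under \eqref{condL}, with probability tending to one, \eqref{low} holds for every local minimizer with $\widehat g_2=\dots=\widehat g_p=0$, whatever its intercept.
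\end{enumerate}
\end{theorem}

If the fixed $\sigma$ is not the error standard deviation, the theorem applies with $\nu\Var(\epsilon)/\sigma^2$ in place of $\nu$. For the number of knots used in \cite{cm}, we obtain the following.

\begin{corollary}\label{cor}
Let $m\asymp n^{1/(2d+1)}$, and let the scale be fixed with $\sigma^2=\Var(\epsilon)<\infty$.
\begin{enumerate}
\item[(a)] Let $\nu<1$ and $\log p=o(n^{2d/(2d+1)})$. For a suitable $\lambda$, there is a local minimizer that is selection consistent and has squared error $O_p(n^{-2d/(2d+1)})$.
\item[(b)] Let $\nu\ge1$ and $q=1$. There is a bounded symmetric error law for which, with probability tending to one, every local minimizer selecting the true model has squared error at least $c\,n^{-2d/(6d+3)}$.
\end{enumerate}
\end{corollary}

By part (b), Theorems 1 and 2 of \cite{cm} fail for every $\nu\ge1$ when the scale is held at the error standard deviation. By part (a), the smaller dimension that \cite{cm} allows for heavy tails is unnecessary when $\nu<1$. Changing the number of knots recovers only part of the loss. The two terms in \eqref{up} balance at $m\asymp n^{1/\{2d(2k-1)+1\}}$, where the bound is $n^{-2d/\{2d(2k-1)+1\}}$.

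\subsection{Estimated Scale}

Estimating the scale adds a first-order and a second-order condition at the target. Both work against flatness. Let $\Gamma(\nu)=(1-\nu^{-2})\sqrt{1+\nu}$, and let $\nu^*\approx3.169$ be the unique root in $(1,5)$ of
\begin{equation}\label{nustar}
\Gamma(\nu)=1+\frac{2\{e^{(7-\nu)/4}-1\}}{7-\nu}.
\end{equation}

\begin{theorem}\label{thm:est}
Let the scale be estimated.
\begin{enumerate}
\item[(a)] If $\nu<\nu^*$, every target of every error law has index one, so Theorem \ref{thm:up} applies with $k=1$. A target exists whenever all atoms of the error law have mass less than $c_\nu$.
\item[(b)] If $\nu>\nu^*$, some symmetric four-point law has a regular target of index two. Theorem \ref{thm:low} applies to this target with $k=2$.
\item[(c)] Let $k=2$ and $\nu\ge5$, or let $k\ge3$ and $\nu$ be large enough in terms of $k$. Take
\[
\epsilon=\xi_k+\tau N,\qquad \tau^2=1-G_k^2/\Gamma(\nu)^2 .
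\]
Then $F$ has exactly one stationary point. Under \eqref{condL}, with probability tending to one, \eqref{low} holds for every local minimizer with $\widehat g_2=\dots=\widehat g_p=0$, whatever its intercept and scale.
\end{enumerate}
\end{theorem}

Part (a) requires no moments and covers the customary range $0<\nu\le1$. Part (c) shows that the rates in \cite{cm} need a restriction on $\nu$ for the jointly minimized criterion too.

\section{Numerical Results}\label{sec:num}

Table \ref{tab} evaluates \eqref{nuk}. For $k=2,3,4,5$, the squared nodes are $\{1\}$, $\{0,3\}$, $\{3\pm\sqrt6\}$ and $\{0,5\pm\sqrt{10}\}$. For example, $\nu_3=3e^{3/2}/(2+e^{3/2})$. The last row gives the exponent of $1/n$ in \eqref{up} for $d=3$ and the best choice of $m$.

\begin{table}[h]
\centering
\caption{Thresholds for a fixed scale, and exponents on $\nu_k\le\nu<\nu_{k+1}$.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
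\toprule
$k$ & 1 & 2 & 3 & 4 & 5\\
\midrule
$\nu_k$ & 0 & 1 & 2.074 & 3.192 & 4.338\\
$G_k$ & 1 & 1.649 & 2.161 & 2.595 & 2.980\\
Exponent & $6/7$ & $6/19$ & $6/31$ & $6/43$ & $6/55$\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary and Conclusions}

The rate of the DPD spline estimator is set by the flatness of the smoothed error law at its mode, and $\nu$ limits how flat that mode can be. For a fixed scale, we have found the worst case for every $\nu$. For an estimated scale, we have found the value of $\nu$ beyond which flat targets appear.

The bounds hold law by law, and we do not claim constants that are uniform in the error law. The least favourable laws satisfy exact moment identities, so they describe the limits of a general theorem rather than typical data. The lower bounds use one active component. With an estimated scale and $\nu^*<\nu<5$, our example concerns one target, and we have not excluded a second target with a better rate. We also leave open the case $\nu=\nu^*$ and the exact worst-case exponent for $\nu>\nu^*$.

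\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We prove two lemmas and then the results of Section \ref{sec:asy} in order. Write $\Gn=\En-\E$ and $f_0=\mu+\sum_jg_j$. When applied to a data-dependent function, $\E$ integrates only over a new copy of $(X,\epsilon)$. The norm $\|\cdot\|_a$ is that of $L_a$ under the law of $X$, which is equivalent to the Lebesgue norm by Assumption \ref{a2}. We use the following standard facts on splines \cite{dl}.

\begin{itemize}
\item[] \emph{Fact 1.} Each $g_j$ is within $Cm^{-d}$ of a spline in the supremum norm.
\item[] \emph{Fact 2.} Let $v=\sum_l\beta_lB_l$ be a spline in the B-spline basis, where $0\le B_l\le1$. Then $\sum_l|\beta_l|\le Cm\|v\|$. On every knot interval $I$, $\sup_I|v|^a\le Cm\int_I|v|^a$ for fixed $a\ge1$.
\end{itemize}

Fact 2 has two consequences. First, $\|v\|_\infty\le Cm^{1/a}\|v\|_a$ for additive splines in $q$ variables, as one sees by integrating out all variables but one. Second, if $m\log(pm)/n\to0$, then with probability tending to one every knot interval of every covariate contains at most $Cn/m$ observations. On that event,
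\begin{equation}\label{emp}
\En v(X_j)^2\le C\|v\|^2\quad\text{for all splines $v$ and all $j\le p$.}
\end{equation}
For $j=1$ alone, $m\log m/n\to0$ suffices.

\begin{lemma}\label{lem:ep}
Let $\psi$ be $\ell$ or one of its partial derivatives. Let $b$ be a function of $X$ with values in $[0,1]$. Let $\mathcal V$ be a linear space of bounded functions of $X$ such that $b\mathcal V$ has dimension $D$. Take suprema over $t\in\mathbb R$, over $s$ in a compact subset of $(0,\infty)$, and over $v\in\mathcal V$ with $\|bv\|_2\le\rho$. Then
\begin{align}
\E\sup|\Gn\, b\,\psi(\epsilon-t,s)|&\le C\|b\|_2/\sqrt n,\label{ep1}\\
\E\sup|\Gn\, b\{\psi(\epsilon-t-v,s)-\psi(\epsilon-t,s)\}|&\le C\rho\sqrt{D/n}.\label{ep2}
\end{align}
\end{lemma}

\begin{proof}
By Fourier inversion, $\psi(r,s)=\psi_0(s)+\int e^{i\omega r}\widehat\psi(\omega,s)\,d\omega$. Here $\psi_0$ is bounded and $|\widehat\psi(\omega,s)|\le Ce^{-c\omega^2}$, uniformly in $s$. The shift $t$ contributes only a factor of modulus one. For each $\omega$ we have $\E|\Gn\, be^{i\omega\epsilon}|\le\|b\|_2/\sqrt n$, which gives \eqref{ep1}.

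The real and imaginary parts of $be^{i\omega\epsilon}(e^{-i\omega v}-1)$ are $|\omega|$-Lipschitz functions of $bv$ that vanish at zero. Symmetrization and the contraction principle \cite[Theorem 4.12]{lt} bound the expected supremum of their empirical process by $C|\omega|$ times the Rademacher complexity of $\{bv:\|bv\|_2\le\rho\}$. This complexity is at most $\rho\sqrt{D/n}$. Integrating over $\omega$ gives \eqref{ep2}.
\end{proof}

An increasing affine change of $\epsilon$ moves any point $(t_0,s_0)$ to $(0,1)$, and multiplies $F$ by a positive constant. After this normalization, let $Z$ have the \emph{tilted law} $w(z)P(\epsilon\in dz)/K(0,1)$. Then
\begin{equation}\label{tilt}
\E\,e^{Z^2/2}=\frac1{K(0,1)},\qquad
H(t):=\frac{K(t,1)}{K(0,1)}=e^{-t^2/2}\,\E\,e^{tZ}=\sum_{j\ge0}\E\,\He_j(Z)\frac{t^j}{j!}.
\end{equation}
Hence the first $2k-1$ derivatives of $H$ vanish at zero if and only if $Z$ and $N$ share their first $2k-1$ moments. When this holds for some $k\ge2$, we have $\kappa=3-\E Z^4$.

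\begin{lemma}\label{lem:local}
Suppose that $K(\cdot,1)$ has a local maximum of index $k\ge2$ at zero and that $F_s(0,1)=0$. Then $\nu>1$, $\kappa\ge0$ and $K(0,1)=1/\Gamma(\nu)$. If $(0,1)$ is a local maximizer of $F$, then $\kappa\le(\nu-1)/2$.

Conversely, suppose that $\kappa<(\nu-1)/2$. Then $F_{ss}(0,1)<0$, and the local solution $s(t)$ of $F_s(t,s)=0$ satisfies $s'(t)=O(|t|)$. Moreover, for some $c>0$ and near $(0,1)$,
\begin{gather}
F_t(t,s(t))\sim-c\,t^{2k-1},\qquad F_{ts}(t,s)=O\big\{(|t|+|s-1|^{1/2})^{2k-3}\big\},\label{prof}\\
F(0,1)-F(t,s)\ge c'\{t^{2k}+(s-1)^2\}\quad\text{for some }c'>0.\label{growth}
\end{gather}
\end{lemma}

\begin{proof}
Write $K(t,s)=s\,h(t,s^2)$, so that $F=s^{1-\nu}h-c_\nu s^{-\nu}$. The function $h(t,v)$ solves the heat equation $h_v=h_{tt}/2$. Therefore $\partial_t^i\partial_v^jh(0,1)=0$ whenever $1\le i+2j\le2k-1$. Taylor's theorem gives the bound on $F_{ts}=(1-\nu)s^{-\nu}h_t+s^{2-\nu}h_{ttt}$.

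Put $K_0=K(0,1)$. The equation $F_s(0,1)=0$ reads $(\nu-1)K_0=\nu c_\nu$. Thus $\nu>1$ and $K_0=1/\Gamma(\nu)$. Also $\kappa\ge0$, since zero is a local maximum of $K(\cdot,1)$. The heat equation gives
\[
h(t,1+y)=K_0\{1-\kappa(t^4+6t^2y+3y^2)/24\}+o(t^4+y^2).
\]
Substituting $y=2\zeta+\zeta^2$, we obtain
\[
F(0,1)-F(t,1+\zeta)=K_0\Big\{\frac\kappa{24}t^4+\frac\kappa2t^2\zeta+\frac{\nu-1+\kappa}2\zeta^2\Big\}+o(t^4+\zeta^2).
\]
In particular, $F_{ss}(0,1)<0$. The minimum over $\zeta$ of the expression in braces is
\[
\frac{\kappa(\nu-1-2\kappa)}{24(\nu-1+\kappa)}\,t^4 .
\]
So a local maximum requires $\kappa\le(\nu-1)/2$.

Now let $\kappa<(\nu-1)/2$. Since $F_s(t,1)=O(t^{2k-2})$, the analytic function $s(t)$ equals $1+O(t^{2k-2})$. We claim that $F(0,1)-F(t,s(t))$ is asymptotic to a positive multiple of $t^{2k}$. For $k=2$, we have $\kappa>0$, and the claim follows from the last display. For $k\ge3$, it follows from $F(t,s(t))=F(t,1)+O(t^{4k-4})$. Differentiating this analytic function gives the first part of \eqref{prof}. Finally, $F(t,s(t))-F(t,s)\ge c\{s-s(t)\}^2$ and $\{s(t)-1\}^2=O(t^{2k})$, which yield \eqref{growth}.
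\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
As in \cite{fl,cm}, we first work on the true support and then check the other coordinates. Let $\mathcal S$ be the space of additive splines in $x_1,\dots,x_q$, including constants. By Fact 1, there is $f^*\in\mathcal S$ such that $e=f^*-f_0$ satisfies $\E e=0$ and $\|e\|_\infty\le Cm^{-d}$. Put $\rho=r_n+m^{-d}$. Then $\sqrt{m/n}\le\rho^{2k-1}$ and $1/n\le\rho^{2k}$.

\medskip\noindent\emph{Step 1: The true support.}
Fix a small $\delta>0$. Let $(\widehat t,\widehat v,\widehat s)$ maximize $\En\ell(\epsilon-t-e-v,s)$ over the compact set
\[
|t-t_0|\le\delta,\qquad v\in\mathcal S,\quad \E v=0,\quad\|v\|_\infty\le\delta,\qquad|s-s_0|\le\delta ,
\]
with $s=s_0$ if the scale is fixed. Define $W(t,s,u)=\Gn\{\ell(\epsilon-t-u,s)-\ell(\epsilon-t,s)\}$ for $u$ in the span of $\mathcal S$ and $f_0$. Apply \eqref{ep2} at the radii $2^j\rho$, $j\ge0$, and sum the bounds with weights $2^{-3j/2}$. This gives, uniformly in $(t,s,u)$,
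\begin{equation}\label{peel}
|W(t,s,u)|\le O_p(1)\,\rho^{2k}(1+\|u\|_2/\rho)^{3/2}.
\end{equation}

Suppose first that the scale is fixed or that $k\ge2$. Then \eqref{growth} holds around the target, by the definition of the index or by Lemma \ref{lem:local}. Put $u=\widehat t-t_0+e+\widehat v$. Compare the maximizer with $(t_0,0,s_0)$, and use \eqref{ep1} with $\psi=\ell_s$. We get
\[
c\|u\|_{2k}^{2k}+c(\widehat s-s_0)^2\le C\rho^{2k}+|W(t_0,\widehat s,u)|+|W(t_0,s_0,e)|+O_p(n^{-1/2})|\widehat s-s_0| .
\]
By \eqref{peel} and $2k>3/2$, it follows that $\|u\|_{2k}=O_p(\rho)$ and $\widehat s\to s_0$. Since $\E u=\widehat t-t_0$, both $|\widehat t-t_0|$ and $\|\widehat v\|_{2k}$ are $O_p(\rho)$.

Suppose instead that the scale is estimated and $k=1$. Then $F_{tt}\le-c$ near the target. Put $u=e+\widehat v$, and compare the maximizer with $(\widehat t,0,\widehat s)$. The linear terms vanish because $\E u=\E e=0$. Hence
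\[
c\|u\|_2^2\le C\rho^2+|W(\widehat t,\widehat s,u)|+|W(\widehat t,\widehat s,e)|,
\]
and $\|\widehat v\|_2=O_p(\rho)$. Comparison with $(t_0,0,s_0)$ and \eqref{ep1} now give $F(\widehat t,\widehat s)\ge F(t_0,s_0)-o_p(1)$. As the maximum is strict, $(\widehat t,\widehat s)\to(t_0,s_0)$.

In both cases $\|\widehat v\|_\infty=O_p(m^{1/(2k)}\rho)=o_p(1)$, because $m^{1/(2k)}r_n=(m^{3-1/k}/n)^{1/(4k-2)}$. So the maximizer is interior with probability tending to one. Let $\widehat f=f^*+\widehat t+\widehat v$.

Centred functions of different coordinates are orthogonal under Lebesgue measure. Thus each $\widehat g_j-g_j$ is within $O_p(\rho)$ of a constant in $L_2$. This constant is $O_p(\rho)$, by \eqref{emp}, Fact 1, $\En\widehat g_j=0$ and $\En g_j=O_p(n^{-1/2})$. This proves \eqref{up} and the convergence of $\widehat\mu$. The penalty is constant beyond a fixed multiple of $\lambda$, so it is locally constant in $\widehat g_1,\dots,\widehat g_q$.

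\medskip\noindent\emph{Step 2: The other components.}
Let $U(t,s)=\ell_r(\epsilon-t,s)-\E\ell_r(\epsilon-t,s)$. This variable is bounded, centred and independent of $X$. Apply Bernstein's inequality on a grid of mesh $1/n$ in $(t,s)$. Since $m\log(pn)/n\to0$,
\[
\max_{j,l}\ \sup_{|t-t_0|,|s-s_0|\le\delta}|\En\, B_l(X_j)U(t,s)|=O_p\big[\{\log(pn)/(nm)\}^{1/2}\big].
\]
Now use Fact 2, \eqref{emp} and the Lipschitz continuity of $\ell_r$. Uniformly over $j$ and over splines $v$ with $\En v(X_j)=0$,
\[
|\En\, v(X_j)\,\ell_r\{Y-\widehat f(X),\widehat s\}|\le O_p\big[\{m\log(pn)/n\}^{1/2}+\rho\big]\|v\|=o_p(\lambda)\|v\| .
\]
With probability tending to one, the derivative of the loss in each such direction is therefore at most $\lambda\|v\|/2$ in absolute value throughout a neighbourhood of $(\widehat f,\widehat s)$. Also, $P_\lambda(x)\ge\lambda x/2$ for small $x$. In a small neighbourhood, setting the components with $j>q$ to zero thus does not increase $L$. Together with Step 1, this shows that $(\widehat f,\widehat s)$ is a local minimizer.
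\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Normalize the target to $(0,1)$. Put $\gamma=\sqrt{m/n}=r_n^{2k-1}$ and $\eta=c_0r_n$, where $c_0$ will be chosen small. No other constant below depends on $c_0$.

Suppose that a local minimizer as in the statement has $\|\widehat g_1-g_1\|\le\eta$. Write $\widehat f-f_0=t+u$ with $\E u=0$. Then $\|u\|_2\le C\eta$ and $|t|+|\widehat s-1|\le\delta_n+C\eta$. The penalty is locally constant in $\widehat g_1$, so
\begin{equation}\label{score}
\En\, B_l(X_1)\,\ell_r(\epsilon-t-u,\widehat s)=0\quad\text{for every }l .
\end{equation}

\medskip\noindent\emph{Step 1: The noise takes both signs.}
Choose $M\asymp m$ interior B-splines with disjoint supports $I_l$. Put $\pi_l=\E B_l(X_1)\asymp1/m$ and
\[
A_l=\pi_l^{-1}\En\, B_l(X_1)\,\ell_r(\epsilon,1).
\]
The variable $\ell_r(\epsilon,1)$ is bounded and centred, and it has positive variance. With probability tending to one, $\En B_l^2\asymp1/m$ for all $l$. Given such a design, the $A_l$ are independent, with variances of order $\gamma^2$. The Berry--Esseen theorem and Hoeffding's inequality give a constant $c_1>0$ with the following property. With probability tending to one, at least $M/4$ of the $A_l$ exceed $2c_1\gamma$, and at least $M/4$ are below $-2c_1\gamma$.

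By \eqref{condL}, $u$ is uniformly within $o(\eta)$ of a spline. By Fact 2, $\sup_{I_l}|u|\le C_1\eta$ for all but $M/10$ of the indices. Define
\[
R_l=\pi_l^{-1}\sup\big|\Gn\, B_l\{\ell_r(\epsilon-v,s)-\ell_r(\epsilon,1)\}\big| .
\]
The supremum is over $|s-1|\le\delta_n$ and over $v$ in the span of $g_1$ and the splines with $\sup_{I_l}|v|\le\delta_n+(C+C_1)\eta$. On $I_l$ this span has bounded dimension. By \eqref{ep2} for $\ell_r$ and \eqref{ep1} for $\ell_{rs}$, we have $\max_l\E R_l=o(\gamma)$. So, with probability tending to one, $R_l\le c_1\gamma$ for all but $M/10$ of the indices.

For an index outside the two exceptional sets, \eqref{score} gives
\[
\big|\pi_l^{-1}\E\, B_l\,F_t(t+u,\widehat s)-A_l\big|\le c_1\gamma .
\]
Such indices occur in both groups of $M/4$. Hence there are numbers $y_+$ and $y_-$ with
\begin{equation}\label{signs}
|y_\pm-t|\le C_1\eta,\qquad F_t(y_+,\widehat s)\ge c_1\gamma,\qquad F_t(y_-,\widehat s)\le-c_1\gamma .
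\end{equation}
The events used so far do not depend on the minimizer.

\medskip\noindent\emph{Step 2: A flat loss cannot balance the noise.}
If $k=1$, then \eqref{signs} and the boundedness of $F_{tt}$ give $\gamma\le C\eta=Cc_0\gamma$. This is false for small $c_0$.

If $k\ge2$ and the scale is fixed, then $F_t(y,1)\sim-cy^{2k-1}$. So \eqref{signs} forces
\begin{equation}\label{apart}
y_+\le-c_2r_n,\qquad y_-\ge c_2r_n ,
\end{equation}
for a constant $c_2>0$. For small $c_0$, this contradicts $|y_+-y_-|\le2C_1c_0r_n$.

Finally, let $k\ge2$ and let the scale be estimated. By Lemma \ref{lem:ep} and $\E u=0$, the scale equation gives
\[
0=\En\ell_s(\epsilon-t-u,\widehat s)=F_s(t,\widehat s)+O(\eta^2)+O_p(n^{-1/2}+\eta\gamma),
\]
uniformly over the minimizers under consideration. The last term is $o_p(\eta^2)$, because $\gamma\le r_n^3$. By Lemma \ref{lem:local}, $\widehat s=s(t)+O(\eta^2)$.

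For $y=y_\pm$, put $z=|y|+\eta$. Then $|\widehat s-s(y)|\le C\eta z$, and both $\widehat s$ and $s(y)$ are within $Cz^2$ of $1$. By \eqref{prof},
\[
F_t(y,\widehat s)=-c\,y^{2k-1}\{1+o(1)\}+O(\eta z^{2k-2}).
\]
By Young's inequality, the last term is at most $c|y|^{2k-1}/2+Cc_0^{2k-1}\gamma$ in absolute value. For small $c_0$, \eqref{signs} again forces \eqref{apart}, and we reach the same contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ext}]
The inequality is trivial for $k=1$, so let $k\ge2$. Write $a=a_k$ and $V=\nu_k+1$.

\medskip\noindent\emph{Step 1: The law $\xi_k$.}
The tilted law of $\xi_k$ is that of $Z_k$. Let $H_k(t)=e^{-t^2/2}\E e^{tZ_k}$. By \eqref{tilt}, the function
\[
e^{t^2/2}H_k'(t)=\sum_{i=1}^kP(Z_k=x_i)(x_i-t)e^{x_it}
\]
has a zero of multiplicity at least $2k-1$ at the origin. By repeated use of Rolle's theorem, a nonzero sum of $k$ real exponentials with linear coefficients has at most $2k-1$ real zeros, counted with multiplicity. So zero is the only critical point of $H_k$. It is the global maximum and has index $k$.

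We next prove that
\begin{equation}\label{twob}
\sqrt{2\pi}\,G_k\ge2a,\qquad 3V\le a^2+\sqrt{2\pi}\,a+3 .
\end{equation}
The first bound is an instance of the classical Chebyshev--Markov--Stieltjes--Posse argument. Let $R(y)$ be the polynomial of degree $k-2$ that interpolates $e^{y/2}$ at the distinct points $x_i^2$. The interpolation is simple at $a^2$ and, if $k$ is odd, at $0$. It is double at the other points.

All derivatives of $e^{y/2}$ are positive. The remainder formula therefore gives $R(y)\ge e^{y/2}$ on $[0,a^2]$, and Newton's form gives $R(y)>0$ for $y\ge a^2$. Hence
\[
G_k=\E R(Z_k^2)=\E R(N^2)\ge\E\, e^{N^2/2}1\{|N|\le a\}=2a/\sqrt{2\pi}.
\]

For the second bound, note that $H_k$ is proportional to the density of $\xi_k+N$, which has variance $V$. For $t\ge0$ we have $H_k'/H_k\le\min(0,a-t)$. So the ratio of $H_k$ to $\bar H(t)=\exp\{-(|t|-a)_+^2/2\}$ is nonincreasing in $|t|$. With $b=\sqrt{\pi/2}$, it follows that
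\[
3V\le\frac{3\int t^2\bar H}{\int\bar H}=\frac{a^3+3a^2b+6a+3b}{a+b}\le a^2+2ab+3 .
\]
The last inequality is equivalent to $3\le\pi$.

\medskip\noindent\emph{Step 2: Comparison with a general law.}
We may assume that $\Var(\epsilon)<\infty$ and that the global maximum is at zero. The tilted variable $Z$ then shares its first $2k-1$ moments with $Z_k$. The polynomial of degree at most $2k-1$ that interpolates $z\mapsto e^{tz}$ doubly at the nodes lies below this function. Taking expectations gives
\begin{equation}\label{sand}
H_k(t)\le H(t)\le1\quad\text{for all }t .
\end{equation}

Let $d_j=\E Z^{2j}-\E Z_k^{2j}$, which vanishes for $j<k$. Let $Q_j$ be the quotient of $z^{2j}$ on division by $\He_k(z)^2$. The remainder has degree less than $2k$, so $d_j=\E\,\He_k(Z)^2Q_j(Z)$. For $j\ge k$,
\[
Q_j(z)=\sum_{i=0}^{j-k}b_{j-k-i}\,z^{2i},\qquad\text{where}\quad\sum_{l\ge0}b_ly^l=\prod_{x_i>0}(1-x_i^2y)^{-2}.
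\]
The last series still has nonnegative coefficients after multiplication by $1-a^2y$. Thus $b_{l+1}\ge a^2b_l\ge0$, and so $d_{j+1}\ge a^2d_j\ge0$.

Put $G=\E e^{Z^2/2}$. Expanding the exponential gives $G-G_k=\sum_jd_j/(2^jj!)\ge0$ and
\begin{equation}\label{second}
\E Z^2e^{Z^2/2}-\nu_kG_k=\sum_j\frac{d_{j+1}}{2^jj!}=\sum_j\frac{2j\,d_j}{2^jj!}\ge\max(a^2,2k)\,(G-G_k).
\end{equation}
If $G=G_k$, then $d_k=\E\,\He_k(Z)^2=0$. In that case $Z$ has the law of $Z_k$, and $\epsilon$ has the law of $\xi_k$. It remains to show that $\Var(\epsilon)>\nu_k$ when $\theta=G_k/G<1$.

\medskip\noindent\emph{Step 3: Two bounds on the variance.}
The variable $T=\epsilon+N$ has density $H/(\sqrt{2\pi}G)$. By \eqref{sand}, its law is a mixture that gives weight $\theta$ to the law of $\xi_k+N$. By \eqref{second}, the other part of the mixture has second moment
\[
S\ge S_0:=1+\max(a^2,2k).
\]
The first part is centred, so $(\E T)^2\le(1-\theta)^2S$. Therefore
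\[
\Var(T)\ge\theta V+(1-\theta)S-(1-\theta)^2S=V+(1-\theta)(\theta S-V).
\]
A density bounded by $1/x$ has variance at least $x^2/12$. So \eqref{sand} also gives
\[
\Var(T)\ge\pi G_k^2/(6\theta^2).
\]
Suppose that $\Var(T)\le V$. The first bound gives $\theta\le V/S_0$, and the second then gives
\begin{equation}\label{false}
6V^3\ge\pi G_k^2S_0^2 .
\end{equation}

We show that \eqref{false} never holds. For $k=2,3,4,5$, Table \ref{tab} gives approximately $48$, $174$, $442$, $913$ on the left and $213$, $719$, $1714$, $3375$ on the right. For $k\ge6$ we have $a^2>11$, since $\He_6(\sqrt{11})=-4$. Then \eqref{twob} gives $3V\le2.03\,a^2$, and hence
\[
6V^3<2a^6\le\pi G_k^2S_0^2 .
\]
Thus $\Var(T)>V$, that is, $\Var(\epsilon)>\nu_k$.

Taking $\epsilon=\xi_{k+1}$ shows that $\nu_{k+1}>\nu_k$. The density bound applied to $\xi_k+N$ gives $V\ge\pi G_k^2/6\ge a^2/3$. With \eqref{twob} and $a^2\sim4k$, this yields $\nu_k\sim4k/3$.
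\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed} and Corollary \ref{cor}]
Rescale so that $s=1$. The error variance is then $\nu$.

(a) The function $K(\cdot,1)$ is positive and tends to zero at infinity, so it has a global maximum. Since $\nu<\nu_{k+1}$, Proposition \ref{prop:ext} shows that its index is at most $k$. Theorem \ref{thm:up} applies, because $r_n$ increases with the index.

(b) Mix the laws of $\xi_k$ and $\xi_{k+1}$ so that the variance is $\nu$. The weight on $\xi_k$ is positive. By Proposition \ref{prop:ext}, $K(\cdot,1)$ has zero as its only critical point, with index $k$.

Consider any local minimizer with the stated support and $\|\widehat g_1-g_1\|\le r_n$. Write $\widehat f-f_0=t+u$ as in the proof of Theorem \ref{thm:low}. On some $I_l$ we have $|u|\le1$. By \eqref{score}, the residuals on $I_l$ cannot all be positive or all be negative. Hence $|t|\le a_{k+1}+1$.

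The intercept equation and Lemma \ref{lem:ep} give $F_t(t,1)=o_p(1)$, uniformly over these minimizers. So $t=o_p(1)$ uniformly. For some $\delta_n\to0$, with probability tending to one, they all satisfy $|\widehat\mu-\mu|\le\delta_n$. Theorem \ref{thm:low} now applies. The remaining minimizers satisfy \eqref{low} for every $c\le1$.

For the corollary, note that $m^{-2d}\asymp m/n\asymp n^{-2d/(2d+1)}$, and that $k=1$ exactly when $\nu<1$. In part (a) of the corollary, a sequence $\lambda$ that tends to zero slowly enough satisfies \eqref{condU}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The function $\varphi(y)=(e^{y/2}-1)/y$ is increasing and convex on $[0,\infty)$, and $\Gamma$ is increasing on $(1,\infty)$. Equation \eqref{nustar} reads $\Gamma(\nu)=1+\varphi\{(7-\nu)/2\}$. Its left side is the smaller one at $\nu=1$ and the larger one at $\nu=5$, so the root exists and is unique.

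\medskip\noindent(a) Let $\nu<\nu^*$. Suppose that a local maximizer of $F$, strict or not, has $F_{tt}=0$. Normalize it to $(0,1)$. By Lemma \ref{lem:local} and \eqref{tilt}, we have $\nu>1$ and
\[
\E Z^2=1,\qquad \E Z^4\ge(7-\nu)/2,\qquad \E e^{Z^2/2}=\Gamma(\nu).
\]
Apply Jensen's inequality under the law of $Z$ reweighted by $Z^2$. This gives
\[
\Gamma(\nu)=1+\E Z^2\varphi(Z^2)\ge1+\varphi(\E Z^4)\ge1+\varphi\{(7-\nu)/2\},
\]
which contradicts $\nu<\nu^*$. So $F_{tt}<0$ at every local maximizer.

Now suppose that all atoms have mass less than $c_\nu$. Then $F<0$ for all small $s$, uniformly in $t$. We also have $F<0$ for large $|t|$ when $s$ is bounded. Moreover, $F\le s^{-\nu}$, and $F(0,s)>0$ for large $s$. Thus the global maximizers form a nonempty compact set. This conclusion holds for every $\nu>0$.

Suppose that some global maximizer is not isolated, and take one such point with the largest $s$. Since $F_{tt}<0$, all nearby maximizers lie on an analytic curve $t(s)$. By analyticity, $F$ is constant along this curve. This produces nonisolated maximizers with larger $s$, a contradiction. So the global maximizers are targets.

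\medskip\noindent(b) Put $\beta=(5-\nu^*)/2$. For $x\ge\beta$, let $Z$ be symmetric with
\[
P(Z^2=1+x)=\frac{\beta}{x^2+\beta},\qquad P(Z^2=1-\beta/x)=\frac{x^2}{x^2+\beta}.
\]
Then $\E Z^2=1$ and $\E Z^4=1+\beta$. At $x=\beta$, we have $\E e^{Z^2/2}=1+\varphi(1+\beta)=\Gamma(\nu^*)$. As $x\to\infty$, this expectation tends to infinity. Choose $x>\beta$ so that it equals $\Gamma(\nu)$.

Let the law of $\epsilon$ be proportional to $e^{z^2/2}P(Z\in dz)$. Its tilted law is that of $Z$. Hence $\kappa=2-\beta=(\nu^*-1)/2>0$, and $K(\cdot,1)$ has a local maximum of index two at zero. Since $K(0,1)=1/\Gamma(\nu)$, we have $F_s(0,1)=0$. Since $\kappa<(\nu-1)/2$, Lemma \ref{lem:local} shows that $(0,1)$ is a regular target.

\medskip\noindent(c) Put $s_0=G_k/\Gamma(\nu)$, so that $s_0^2+\tau^2=1$. We may assume that $\nu\ge5$ and $s_0^2\le1/2$. For $k=2$, the second inequality follows from $\Gamma(5)^2=5.5296>2e$.

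\medskip\noindent\emph{Step 1: The population equations.}
Let $h(t,v)=v^{-1/2}\,\E\,w\{(\xi_k-t)/\sqrt v\}$. Then $K(t,s)=s\,h(t,v)$ with $v=s^2+\tau^2$, and $h(0,1)=1/G_k$. By the heat equation, the stationary points of $F$ are the solutions of
\begin{equation}\label{stat}
h_t(t,v)=0,\qquad \Lambda:=\frac{s}{s_0}\cdot\frac{h(t,v)-s^2h_{tt}(t,v)/(\nu-1)}{h(0,1)}=1 .
\end{equation}
For $s=s_0$, Proposition \ref{prop:ext} shows that $t=0$ is the only solution.

For $s>s_0$, the function $h(\cdot,v)$ is a Gaussian convolution of the symmetric, strictly unimodal function $h(\cdot,1)$. Its only critical point is zero, and $h_{tt}(0,v)\le0$. Since $K(0,s)$ is strictly increasing in $s$, we get $\Lambda>1$.

Now let $s<s_0$, and put $\Delta=1-v=s_0^2-s^2\in(0,1/2)$. Note that
\[
s/s_0\le1-\Delta/(2s_0^2)\le1-\Delta .
\]
We show that $\Lambda<1$ at every critical point of $h(\cdot,v)$.

For $k=2$, we have $h(t,v)=v^{-1/2}e^{-(1+t^2)/(2v)}\cosh(t/v)$. At $t=0$ we have $h_{tt}>0$, so $\Lambda<1$. The other critical points are $t=\pm\tanh y$, where $y>0$ solves $v=\tanh y/y$. At these points,
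\[
-v\,h_{tt}/h=1-2y/\sinh(2y)\le2(1-\tanh y/y)=2\Delta .
\]
With $z=2y$, this inequality is equivalent to $4(\cosh z-1)\le z\sinh z+z^2$, which holds term by term in the power series. Along this branch of critical points,
\[
\frac{d\log h}{d\Delta}=-\frac{h_{tt}}{2h}\le\frac\Delta{1-\Delta},\qquad\text{so}\qquad \frac{h}{h(0,1)}\le\frac{e^{-\Delta}}{1-\Delta}.
\]
Since $s^2/v\le1/2$, we conclude that $\Lambda\le e^{-\Delta}\{1+\Delta/(\nu-1)\}<1$.

For $k\ge3$, the constants in this paragraph depend only on $k$. All critical points lie in $[-a_k,a_k]$. On this interval $|h_t(t,1)|\ge c|t|^{2k-1}$, and symmetry gives $|h_t(t,v)-h_t(t,1)|\le C\Delta|t|$. A critical point therefore has $t^{2k-2}\le C\Delta$. Hence $|h_{tt}(t,v)|\le C\Delta$ and $h(t,v)\le h(0,1)+C\Delta$. It follows that
\[
\Lambda\le\{1-\Delta/(2s_0^2)\}(1+C\Delta).
\]
This is less than one once $2Cs_0^2\le1$, which holds for large $\nu$.

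Thus $(0,s_0)$ is the only stationary point. By the existence argument in (a), it is the global maximizer. Its index is $k$. It is regular, because $\kappa=2s_0^4\le1/2$ when $k=2$.

\medskip\noindent\emph{Step 2: The sample equations.}
Consider any local minimizer with the stated support and $\|\widehat g_1-g_1\|\le r_n$. Write $\widehat f-f_0=t+u$ as before, and put $z=(\epsilon-t-u)/\widehat s$. The intercept and scale equations are
\begin{equation}\label{two}
\En\, zw(z)=0,\qquad \En(\nu-z^2)w(z)=\nu c_\nu .
\end{equation}
The second equation gives $\En w(z)\ge c_\nu$. So at least a fraction $c_\nu/2$ of the residuals are at most $C\widehat s$ in absolute value.

The sets $\{(x,y):|y-f(x_1)|\le b\}$, with $f$ a spline and $b\ge0$, form a VC class of dimension $O(m)$. Their empirical frequencies thus converge uniformly to their probabilities. These probabilities are at most $Cb$, since the error density is bounded. Hence $\widehat s$ is bounded away from zero with probability tending to one.

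By \eqref{emp} and Fact 1, $\En|u|=o_p(1)$. So we may remove $u$ from \eqref{two} at a cost of $o_p(1)$. Both functions of $z$ in \eqref{two} have bounded variation. The Glivenko--Cantelli theorem then lets us replace $\En$ by $\E$, uniformly in $(t,\widehat s)$. All the minimizers under consideration therefore solve the population version of \eqref{two} up to a uniform $o_p(1)$ error.

Such approximate solutions cannot escape to infinity. If $s\to\infty$ or $|t|\to\infty$, then along a subsequence $(\epsilon-t)/s$ tends to a constant in $[-\infty,\infty]$. The first equation forces this constant to be $0$ or $\pm\infty$. The second then gives $c_\nu\in\{0,1\}$, which is false.

By Step 1, $(t,\widehat s)\to(0,s_0)$ in probability, uniformly over these minimizers. Theorem \ref{thm:low} completes the proof.
\end{proof}

\end{document}
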